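# Minimax Optimal Semiparametric Scale-Invariant Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for estimating the leading eigenvector of the latent correlation matrix of a nonparanormal distribution. The eigenvector lies in an $\ell_q$ ball with $0\le q\le 1$, and a fraction $\varepsilon$ of the observations of every variable may be corrupted. In the sparse regime the optimal squared error is of order
$$R_q\Big\{\frac{\lambda_1}{(\lambda_1-\lambda_2)^2}\Big(\frac{\log d}{n}+\varepsilon^2\Big)\Big\}^{1-q/2}.$$
This strengthens the main theorem of Han and Liu (2014) on Copula Component Analysis (COCA) in three ways: (i) the rate is sharp in all parameters, including both eigenvalues; (ii) it allows adversarial cellwise contamination; (iii) it is attained by a new rank-based estimator that needs no knowledge of $q$, $R_q$, $\lambda_1$ or $\lambda_2$. We also prove that the original COCA estimator is optimal for clean data and suboptimal under contamination.

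## 1 Introduction

This paper studies how accurately a sparse principal component can be estimated when the data are Gaussian only after unknown increasing marginal transformations. Let $\Sigma$ be the $d\times d$ latent correlation matrix, $\lambda_1>\lambda_2$ its two largest eigenvalues, $\Delta:=\lambda_1-\lambda_2$, and $\theta_1$ its leading eigenvector. Suppose that $\|\theta_1\|_q^q\le R_q$. The COCA estimator $\widetilde\theta_1$ of Han and Liu (2014) applies constrained PCA to a Spearman's rho estimate of $\Sigma$. Their Theorem 4.4 states that, with $n$ observations and with probability at least $1-d^{-2}$,
$$\sin^2\angle(\widetilde\theta_1,\theta_1)\le CR_q^2\Big(\frac{\log d}{n\Delta^2}\Big)^{1-q/2}.\tag{1.1}$$
They leave open whether COCA is optimal when the sparsity level grows.

The closest later work treats $q=0$. The restricted spectral norm bounds of Mitra and Zhang (2014) give the rate $\lambda_1^2R_0\log(ed/R_0)/(n\Delta^2)$ under a sample size condition. For Kendall's tau, Han and Liu (2017) obtain linear dependence on $R_0$ under a sign sub-Gaussian condition, which Barber and Kolar (2018) verify for well-conditioned $\Sigma$. For directly observed sub-Gaussian data, Vu and Lei (2012, 2013) show, under side conditions, that $R_q\{\lambda_1\lambda_2\log d/(n\Delta^2)\}^{1-q/2}$ is the minimax rate over covariance matrices. Cai et al. (2013) give adaptive estimators in the spiked covariance model. Under cellwise contamination (Alqallaf et al., 2009), Loh and Tan (2018) prove entrywise bounds for rank-based estimators, and Lounici and Pacreau (2023) study covariance estimation with independent cell errors.

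We construct an estimator $\widehat\theta_1$ such that, with probability at least $1-d^{-2}$ and for any contamination of level $\varepsilon$,
$$\sin^2\angle(\widehat\theta_1,\theta_1)\le CR_q\Big\{\frac{\lambda_1}{\Delta^2}\Big(\frac{\log d}{n}+\varepsilon^2\Big)\Big\}^{1-q/2}.\tag{1.2}$$
A version with a refined logarithm is matched by a lower bound. The result differs from the earlier ones as follows.

(i) For $\varepsilon=0$, it improves (1.1) by the factor $R_q/\lambda_1^{1-q/2}$, which is always at least one. It improves the rate of Mitra and Zhang by the factor $\lambda_1$, and the rate of Vu and Lei by the factor $\lambda_2^{1-q/2}$. The last gain is possible because $\Sigma$ has unit diagonal. For example, let $q=0$, $R_0\le\sqrt d$ and $\lambda_1\asymp\lambda_2\asymp\Delta\asymp\sqrt{R_0}$. All three earlier rates are $R_0\log d/n$, whereas the minimax rate is $\sqrt{R_0}\log d/n$.

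(ii) The estimator adapts to the sparsity and to the spectrum, with no spiked structure assumed.

(iii) For $q=0$ and fixed eigenvalues, it tolerates $\varepsilon=o(R_0^{-1/2})$, which is best possible. COCA can already fail when $\varepsilon$ is of order $R_0^{-1}$.

Several ideas are borrowed. Bahmani (2020) uses empirical characteristic functions for robust mean estimation, and Alquier et al. (2023) study robust minimum distance estimation of copulas. Minimizing the $\ell_1$ norm over a confidence set is the principle of the Dantzig selector (Candès and Tao, 2007). We use a sorted $\ell_1$ norm as in Bellec et al. (2018), and Hadamard product bounds as in Wegkamp and Zhao (2016). Our analysis of Spearman's rho combines Maurey's sampling argument (Pisier, 1981) with the variational method used by Zhivotovskiy (2024).

Section 2 collects the background, and Section 3 defines the model and the estimators. The results are stated in Section 4 and summarized in Section 5. The appendices contain the proofs.

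## 2 Background

Throughout, $n,d\ge2$, and $C,c$ are positive absolute constants whose values may change. A correlation matrix is a positive semidefinite matrix with unit diagonal. We write $\|M\|$ for the spectral norm and $\circ$ for the entrywise product, and set $\|M\|_{(k)}:=\max_{|S|\le k}\|M_{SS}\|$. Scalar functions act entrywise.

For $v\in\mathbb R^d$, let $|v|_{(1)}\ge\dots\ge|v|_{(d)}$ be its ordered absolute entries, and let $\sigma_k(v):=\sum_{j>k}|v|_{(j)}$. For $v,v'$ in the unit sphere $\mathbb S^{d-1}$, let $\sin^2\angle(v,v'):=1-(v^Tv')^2$. The standard Gaussian distribution function and density are $\Phi$ and $\phi$.

### 2.1 The Nonparanormal Distribution and Data Contamination

We write $X\sim NPN_d(\Sigma,f)$ if $\Sigma$ is a correlation matrix and $(f_1(X_1),\dots,f_d(X_d))^T\sim N_d(0,\Sigma)$ for strictly increasing $f_1,\dots,f_d$ (Liu et al., 2009). Let $x_1,\dots,x_n$ be independent copies of $X$. We observe $y_1,\dots,y_n\in\mathbb R^d$. Put $N_j:=|\{i:y_{ij}\ne x_{ij}\}|$.

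**Definition 2.1.** For $\varepsilon\in[0,1]$, the sample is *$\varepsilon$-contaminated* if one of the following holds.

- (a) $N_j\le n\varepsilon$ for every $j$. The altered cells and their values may depend on the whole clean sample and on extra randomness.
- (b) The pairs $(x_i,y_i)$ are independent, and $\mathbb P(y_{ij}\ne x_{ij})\le\varepsilon$ for all $i,j$.

In both cases every row may contain altered cells. Type (a) includes the contamination in the simulations of Han and Liu (2014).

### 2.2 Spearman's rho Correlation Matrix

Let $r_{ij}$ be the rank of $y_{ij}$ in column $j$, with ties broken by row index. Define
$$\widehat u_{ij}:=\frac{r_{ij}-1/2}{n}-\frac12,\qquad u_{ij}:=\Phi(f_j(x_{ij}))-\frac12 .$$
The sample and population Spearman's rho matrices are the correlation matrices
$$\widehat O:=\frac{12n}{n^2-1}\sum_{i=1}^n\widehat u_i\widehat u_i^T,\qquad O:=12\,\mathbb Eu_1u_1^T=\frac6\pi\arcsin(\Sigma/2).$$
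The last identity is classical (Kruskal, 1958). It leads to the estimator $\widehat R:=2\sin(\pi\widehat O/6)$ of $\Sigma$.

## 3 Methods

### 3.1 Models

Let $\mathbb B_q(R_q):=\{v:\sum_j|v_j|^q\le R_q\}$ for $0\le q\le1$, with the convention $0^0=0$. The model $\mathcal M(q,R_q,\lambda_1,\lambda_2)$ consists of all distributions $NPN_d(\Sigma,f)$ such that the two largest eigenvalues of $\Sigma$ equal $\lambda_1>\lambda_2$ and $\theta_1\in\mathbb B_q(R_q)$.

### 3.2 Estimators

The COCA estimator is any
$$\widetilde\theta_1\in\arg\max\{v^T\widehat Rv:\ v\in\mathbb S^{d-1}\cap\mathbb B_q(R_q)\}.\tag{3.1}$$

Our estimator uses the real part of the characteristic function of the ranks. For $w\in\mathbb R^d$ and a correlation matrix $\Gamma$, let
$$\widehat\chi(w):=\frac1n\sum_{i=1}^n\cos(w^T\widehat u_i),\qquad \chi_\Gamma(w):=\mathbb E\cos\big(w^T(\Phi(Z)-\tfrac12)\big),\quad Z\sim N_d(0,\Gamma).$$
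Spearman's rho is a multiple of the Hessian of $\widehat\chi$ at the origin. Working away from the origin limits the influence of rows with many corrupted cells.

Fix $\alpha\in(0,1]$, and put
$$a_j:=\sqrt{\frac{\log(8d/(\alpha j))}{n}},\qquad \|w\|_*:=\sum_{j=1}^da_j|w|_{(j)}.$$
Let $\mathcal C_\varepsilon$ be the set of correlation matrices $\Gamma$ such that
$$|\widehat\chi(w)-\chi_\Gamma(w)|\le21\max\{\|w\|_*,a_d\}+2\varepsilon\|w\|_1\quad\text{for all }w\in\mathbb R^d.\tag{3.2}$$
We define
$$\widehat\theta_1\in\arg\min\{\|v\|_1:\ v\in\mathbb S^{d-1}\text{ is a leading eigenvector of some }\Gamma\in\mathcal C_\varepsilon\}.\tag{3.3}$$
If $\mathcal C_\varepsilon$ is empty we take any fixed unit vector. Otherwise the minimum is attained by compactness. The estimator depends only on the ranks, $\alpha$ and $\varepsilon$. Like (3.1), it is the global optimum of a nonconvex program.

## 4 Theoretical Properties

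For $0<s\le d$, let
$$\eta(s)^2:=\frac{\log(ed/(\alpha s))}{n}+\varepsilon^2,\qquad\tau(s)^2:=\frac{\lambda_1}{\Delta^2}\,\eta(s)^2 .$$
The function $\tau$ is decreasing. The functions $s\tau(s)^2$ and $s\tau(s)^q=s^{1-q/2}(s\tau(s)^2)^{q/2}$ are continuous and increasing, and they vanish as $s\to0$. As in Cai et al. (2013), we express the rate through an effective dimension:
$$\kappa:=\max\{s\in(0,d]:s\tau(s)^q\le R_q\},\qquad\psi_\alpha:=\min\{1,\kappa\tau(\kappa)^2\}.$$
If $\kappa<d$, then
$$\psi_\alpha=\min\Big[1,\ R_q\Big\{\frac{\lambda_1}{\Delta^2}\Big(\frac{\log(ed/(\alpha\kappa))}{n}+\varepsilon^2\Big)\Big\}^{1-q/2}\Big].$$
For $q=0$ we have $\kappa=\min\{R_0,d\}$. The following properties are proved in Section B.1.

**Lemma 4.1.** Suppose that $\mathcal M(q,R_q,\lambda_1,\lambda_2)$ is nonempty.

- (i) $1\le\lambda_1^{1-q/2}\le R_q$.
- (ii) If $\psi_\alpha<1$, then $k:=\lceil\kappa\rceil$ satisfies $k\ge\lambda_1$, $k\tau(k)^2\le2\psi_\alpha$, and $\sigma_k(v)^2/k\le\psi_\alpha$ for all $v\in\mathbb B_q(R_q)$.
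- (iii) $\psi_\alpha\le R_q\tau(1)^{2-q}$ and $\psi_\alpha\le\log(e/\alpha)\psi_1$.

### 4.1 Rank-based Correlation Matrix Estimation

We need two auxiliary bounds, which are proved in Sections B.2 and B.3.

**Lemma 4.2.** For an $\varepsilon$-contaminated sample from $NPN_d(\Sigma,f)$, we have $\mathbb P(\Sigma\in\mathcal C_\varepsilon)\ge1-\alpha$. On this event, every $\Gamma\in\mathcal C_\varepsilon$ and every $k\in\{1,\dots,d\}$ satisfy
$$\|\Gamma-\Sigma\|_{(k)}\le C\big(\sqrt{\lambda_1k}\,\eta(k)+k\eta(k)^2\big).\tag{4.1}$$

**Lemma 4.3.** Let $\varepsilon=0$, and fix an integer $k\in[\lambda_1,d]$. With probability at least $1-\alpha$, both $\|\widehat O-O\|_{(k)}$ and $\|\widehat R-\Sigma\|_{(k)}$ are bounded by the right side of (4.1).

### 4.2 Leading Eigenvector Estimation

Our main theorem is an oracle inequality. It imposes no relation among $n$, $d$ and the eigenvalues.

**Theorem 4.4.** For an $\varepsilon$-contaminated sample from $NPN_d(\Sigma,f)$ with $\Delta>0$, with probability at least $1-\alpha$,
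$$\sin^2\angle(\widehat\theta_1,\theta_1)\le C\min_{1\le k\le d}\Big\{\frac{\lambda_1k}{\Delta^2}\Big(\frac{\log(ed/(\alpha k))}{n}+\varepsilon^2\Big)+\frac{\sigma_k(\theta_1)^2}{k}\Big\}.\tag{4.2}$$
On this event, $\sin^2\angle(\widehat\theta_1,\theta_1)\le C\psi_\alpha$ simultaneously for all $q\in[0,1]$ and $R_q$ with $\theta_1\in\mathbb B_q(R_q)$.

*Proof.* When $\Sigma\in\mathcal C_\varepsilon$, the vector $\theta_1$ is feasible in (3.3). This makes the error approximately sparse, so that Lemma 4.2 applies. The details are in Section B.4. □

For clean data, COCA attains the same rate without modification.

**Theorem 4.5.** Let $\varepsilon=0$ and let the model $\mathcal M(q,R_q,\lambda_1,\lambda_2)$ hold. For every $\alpha\in(0,1]$, we have $\sin^2\angle(\widetilde\theta_1,\theta_1)\le C\psi_\alpha$ with probability at least $1-\alpha$. Moreover, $\mathbb E\sin^2\angle(\widetilde\theta_1,\theta_1)\le C\psi_1$.

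*Proof.* Lemma 4.3 takes the place of Lemma 4.2; see Section B.4. □

**Corollary 4.6.** Let the model hold and take $\alpha=d^{-2}$. Each of the following holds with probability at least $1-d^{-2}$.

- (i) The estimator $\widehat\theta_1$ satisfies (1.2).
- (ii) If $\varepsilon=0$, then $\widetilde\theta_1$ satisfies (1.2).
- (iii) If $\varepsilon=q=0$, and $\theta_1$ has exactly $R_0$ nonzero entries, all larger in magnitude than $C\Delta^{-1}\sqrt{\lambda_1R_0\log d/n}$, then $\widetilde\theta_1$ and $\theta_1$ have the same support.

*Proof.* Parts (i) and (ii) follow from the two theorems and Lemma 4.1(iii). If $\widetilde\theta_{1j}=0$, then $\sin^2\angle(\widetilde\theta_1,\theta_1)\ge\theta_{1j}^2$. So in (iii) the support of $\widetilde\theta_1$ contains that of $\theta_1$, and it has at most $R_0$ elements. □

### 4.3 Discussion on the Optimal Rate

The next theorem shows that $\psi_1$ is the minimax rate. Together with Theorem 4.5, it answers the optimality question of Han and Liu (2014).

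**Theorem 4.7.** Let $0\le q\le1$, $1\le\lambda_2<\lambda_1\le d/100$ and $R_q\ge(100\lambda_1)^{1-q/2}$. For all $n$ and $\varepsilon$,
$$\inf_{\check\theta}\ \sup\ \mathbb P\big(\sin^2\angle(\check\theta,\theta_1)\ge c\psi_1\big)\ge\frac14 .$$
The infimum is over all estimators with values in $\mathbb S^{d-1}$. The supremum is over the members $N_d(0,\Sigma)$ of $\mathcal M(q,R_q,\lambda_1,\lambda_2)$ and over $\varepsilon$-contaminations of type (b). The same bound holds for type (a) if $\varepsilon=0$ or $n\ge\log^2(ed)$.

*Proof.* We group the variables into correlated blocks of size about $2\lambda_2$ and place a one-factor model on the blocks. Fano's inequality gives the sampling term, and a coupling gives the contamination term. The details are in Section B.5. □

**Remark 4.8.** Without the factor 100, the conditions on $d$ and $R_q$ are necessary for the model to be nonempty. The condition $\lambda_2\ge1$ holds whenever $\theta_1$ has a zero entry. Since the hard instances have standard Gaussian margins, knowing $f$ would not improve the rate.

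### 4.4 Discussion on Robustness and Adaptivity

Theorem 4.5 does not extend to contaminated data. Both propositions below are proved in Section B.6.

**Proposition 4.9.** Let $\mathcal M(0,R_0,\lambda_1,\lambda_2)$ hold, with an integer $R_0\le d/2$ such that $R_0\log(ed/(\alpha R_0))\le\lambda_1n$. Suppose that $n\varepsilon$ is an integer and $C\lambda_1/R_0\le\varepsilon\le1/4$. There is a contamination of type (a) under which $\sin^2\angle(\widetilde\theta_1,\theta_1)\ge1/2$ with probability at least $1-\alpha$.

The estimator (3.3) uses $\varepsilon$ but not $(q,R_q)$. One can use $(q,R_q)$ instead, but one cannot dispense with both.

**Proposition 4.10.**

- (i) Let $\widehat\varepsilon:=\min\{t\ge0:\mathcal C_t\ne\emptyset\}$, and replace $\widehat R$ in (3.1) by any element of $\mathcal C_{\widehat\varepsilon}$. For every $\varepsilon$ and every $\varepsilon$-contaminated sample from the model, the resulting estimator has squared sine loss at most $C\psi_\alpha$ with probability at least $1-\alpha$.
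- (ii) There are two sequences of problems with $q=0$, each with $\psi_1\to0$, whose observed samples have the same distribution and whose leading eigenvectors are orthogonal.

## 5 Conclusion

We have shown that: (i) the minimax rate of sparse scale-invariant PCA in the nonparanormal model is $\psi_1$, in which the spectrum enters only through $\lambda_1/(\lambda_1-\lambda_2)^2$; (ii) COCA attains this rate for clean data; (iii) the estimator (3.3) attains it adaptively and under cellwise contamination. As with (1.1), these results concern global optima, and we do not claim a polynomial time algorithm. The constants have not been optimized. The lower bound leaves out the boundary region described in Remark 4.8.

## A Supporting Inequalities

Besides symmetrization and the inequalities of Hoeffding, McDiarmid, Pinsker and Fano, we use the following standard facts.

**(F1)** (Massart, 1990.) The Kolmogorov distance $K$ between the empirical and true distribution functions of $n$ independent uniform variables satisfies $\mathbb P(K>t)\le2e^{-2nt^2}$.

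**(F2)** (Schur; see Horn and Johnson, 1991, Chapter 5.) Entrywise products of positive semidefinite matrices are positive semidefinite. If $A\succeq0$, then $\|A\circ B\|\le(\max_jA_{jj})\|B\|$.

**(F3)** (Ledoux and Talagrand, 1991, Theorem 4.12.) If $F$ is 1-Lipschitz, $F(0)=0$, $T\subset\mathbb R^n$ is bounded and the $\epsilon_i$ are independent random signs, then $\mathbb E\sup_{t\in T}|\sum_i\epsilon_iF(t_i)|\le2\mathbb E\sup_{t\in T}|\sum_i\epsilon_it_i|$.

**(F4)** (Gaussian interpolation.) Let $F$ be smooth with bounded derivatives, $A,B\succeq0$, and $Z_t\sim N(0,(1-t)A+tB)$. Then $\mathbb EF(Z_1)-\mathbb EF(Z_0)=\frac12\int_0^1\sum_{j,l}(B-A)_{jl}\,\mathbb E\,\partial_j\partial_lF(Z_t)\,dt$.

**(F5)** (Gaussian concentration.) If $G$ is a standard Gaussian vector and $F$ is $L$-Lipschitz, then $\mathbb Ee^{t(F(G)-\mathbb EF(G))}\le e^{t^2L^2/2}$ for all real $t$.

**(F6)** (Variational inequality.) Let $Q_0$ be a probability on a finite set and let $F(u,\xi)$ be bounded. With probability at least $1-\beta$, every probability $Q$ on that set satisfies
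$$\sum_{i=1}^n\mathbb E_{\xi\sim Q}F(u_i,\xi)\le n\log\mathbb E_{\xi\sim Q}\mathbb E_ue^{F(u,\xi)}+\mathrm{KL}(Q,Q_0)+\log(1/\beta).$$
Here $u$ is an independent copy of $u_1$. This follows from Markov's inequality for $\mathbb E_{\xi\sim Q_0}\prod_i(e^{F(u_i,\xi)}/\mathbb E_ue^{F(u,\xi)})$, the Donsker–Varadhan formula, and Jensen's inequality.

**(F7)** (Massart, 2007, Lemma 4.10.) If $N\ge4m$, there is a set $\Omega\subset\{0,1\}^N$ of vectors with $m$ ones, with pairwise Hamming distances at least $m/2$, such that $\log|\Omega|\ge0.233\,m\log(N/m)$.

Let $A,B$ be correlation matrices and $l\ge1$. By (F2) and the factorization of $a^l-b^l$,
$$\|A^{\circ l}\|\le\|A\|,\qquad\|A^{\circ l}-B^{\circ l}\|\le l\|A-B\|.\tag{A.1}$$
The Taylor coefficients of $\frac6\pi\arcsin(x/2)$ are nonnegative and sum to one, so
$$\|\tfrac6\pi\arcsin(A/2)\|\le\|A\|.\tag{A.2}$$
Since $k!\ge(k/e)^k$, we have $\sum_{j\le k}a_j^2\le4k\eta(k)^2$. Hence
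$$a_d\le2\eta(k),\qquad\|v\|_*\le2\sqrt k\,\eta(k)\quad\text{for every $k$-sparse unit vector }v.\tag{A.3}$$

**Lemma A.1.** Let $\zeta_1,\dots,\zeta_d\ge0$ be arbitrarily dependent, with $\mathbb P(\zeta_j>t)\le3e^{-2nt^2}$ for all $t>0$. Let $T:=\sup_{\|w\|_*\le1}\sum_j|w_j|\zeta_j$. Then $\mathbb P(T>1)\le\alpha/2$ and $\mathbb ET\le2$.

*Proof.* Let $Y:=d^{-1}\sum_je^{n\zeta_j^2}\ge1$. Integrating the tail bound gives $\mathbb EY\le4$. The ordered values satisfy $n\zeta_{(j)}^2\le\log(dY/j)$, and $T\le\max_j\zeta_{(j)}/a_j$ by rearrangement. Thus $Y\le8/\alpha$ implies $T\le1$, and Markov's inequality gives the first claim. Since $na_j^2\ge\max\{1,\log(d/j)\}$, we also have $T^2\le1+\log Y$. Therefore $\mathbb ET^2\le1+\log4$. □

## B Main Proofs

### B.1 Proof of Lemma 4.1

*Proof.* (i) The trace of $\Sigma$ is $d$, so $1\le\lambda_1\le d$. Since $\lambda_1\theta_{1j}^2\le\Sigma_{jj}=1$, we get $1\le R_q\|\theta_1\|_\infty^{2-q}\le R_q\lambda_1^{-(1-q/2)}$.

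(ii) If $\kappa=d$, the claims are immediate. Otherwise write $\tau=\tau(\kappa)$, so that $R_q=\kappa\tau^q=\kappa^{1-q/2}\psi_\alpha^{q/2}$. By (i), $\kappa\ge\lambda_1\ge1$. Hence $k\le2\kappa$ and $k\tau(k)^2\le2\psi_\alpha$. A vector $v\in\mathbb B_q(R_q)$ has at most $\kappa$ entries of magnitude above $\tau$. The other entries have $\ell_1$ norm at most $R_q\tau^{1-q}=\kappa\tau$. Thus $\sigma_k(v)^2/k\le\kappa\tau^2$.

(iii) If $\kappa\ge1$, then $\psi_\alpha\le R_q\tau(\kappa)^{2-q}\le R_q\tau(1)^{2-q}$. If $\kappa<1$, then $\tau(1)^q>R_q\ge1$, so $R_q\tau(1)^{2-q}\ge1$. Finally, passing from level 1 to level $\alpha$ does not increase $\kappa$, and multiplies the increasing function $s\tau(s)^2$ by at most $\log(e/\alpha)$. □

### B.2 Proof of Lemma 4.2

*Proof.* **Step 1: ranks and contamination.** Let $K_j$ be the Kolmogorov distance for the uniform sample $(u_{ij}+1/2)_{i\le n}$. For clean data, $(r_{ij}-1/2)/n$ is the average of the empirical distribution function and its left limit at $u_{ij}+1/2$. So in that case
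$$|\widehat u_{ij}-u_{ij}|\le K_j.\tag{B.1}$$
Contamination moves $\widehat u_{ij}$ by at most $N_j/n$ in an unaltered cell, and by at most 1 in an altered cell. Hence $n^{-1}\sum_i|\widehat u_{ij}-u_{ij}|\le K_j+2N_j/n$ in general.

For both types of contamination, $\mathbb P(N_j/n-\varepsilon>t)\le e^{-2nt^2}$. By (F1), Lemma A.1 applies to $\zeta_j=\{K_j+2(N_j/n-\varepsilon)_+\}/3$. Let $\chi_n(w):=n^{-1}\sum_i\cos(w^Tu_i)$. The cosine is 1-Lipschitz, so with probability at least $1-\alpha/2$,
$$|\widehat\chi(w)-\chi_n(w)|\le3\|w\|_*+2\varepsilon\|w\|_1\quad\text{for all }w.$$

**Step 2: sampling error.** Let $S(\rho):=\sup_{\|w\|_*\le\rho}|\chi_n(w)-\chi_\Sigma(w)|$. Apply symmetrization, then (F3) with $F=\cos-1$, and then Lemma A.1 with $\zeta_j=|n^{-1}\sum_i\epsilon_iu_{ij}|$. This gives $\mathbb ES(\rho)\le8\rho$. Changing one observation changes $S(\rho)$ by at most $2/n$, so $\mathbb P(S(\rho)>9\rho)\le e^{-n\rho^2/2}$.

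Take $\rho=2^la_d$ for $l=1,2,\dots$. The failure probabilities sum to at most $\sum_{l\ge1}(\alpha/8)^{4^l/2}\le\alpha/2$. Outside these events,
$$|\chi_n(w)-\chi_\Sigma(w)|\le18\max\{\|w\|_*,a_d\}\quad\text{for all }w.$$
Together with Step 1, this proves $\mathbb P(\Sigma\in\mathcal C_\varepsilon)\ge1-\alpha$.

**Step 3: characteristic functions separate correlation matrices.** Fix a correlation matrix $\Gamma$ and a set $J$ of $k$ coordinates. Put
$$D:=(\Gamma-\Sigma)_{JJ},\qquad L:=\max\{\|\Gamma_{JJ}\|,\|\Sigma_{JJ}\|\}\in[1,k].$$
Choose a unit vector $v\in\mathbb R^J$ with $|v^TDv|=\|D\|$, and let $w:=v/\sqrt L$, extended by zeros. We claim that
$$|\chi_\Gamma(w)-\chi_\Sigma(w)|\ge\frac{3\|D\|}{32\pi L}.\tag{B.2}$$

Let $F(z):=\cos(w^T(\Phi(z)-\frac12))$ and $Z_t\sim N(0,\Sigma_t)$, where $\Sigma_t:=\Sigma_{JJ}+tD$. For $0\le t\le1$, this is a correlation matrix of norm at most $L$. For $j\ne l$ we have $\partial_j\partial_lF(z)=-F(z)w_jw_l\phi(z_j)\phi(z_l)$. The diagonal of $D$ is zero, so (F4) gives
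$$\chi_\Gamma(w)-\chi_\Sigma(w)=-\frac1{2L}\int_0^1\mathbb E[F(Z_t)H(Z_t)]\,dt,\qquad H(z):=(v\circ\phi(z))^TD(v\circ\phi(z)).$$

For standard Gaussians $G,G'$ with correlation $\rho$, the quantity $\mathbb E\phi(G)\phi(G')$ is the density at zero of $(G,G')$ plus an independent $N_2(0,I)$ vector. It therefore equals $(4\pi)^{-1}(1-\rho^2/4)^{-1/2}$. It follows that
$$\mathbb EH(Z_t)=\frac{v^TDv+v^T(P_t\circ D)v}{4\pi},\qquad(P_t)_{jl}:=\big(1-(\Sigma_t)_{jl}^2/4\big)^{-1/2}-1.$$
The matrix $P_t$ is an entrywise power series in $\Sigma_t$ with nonnegative coefficients. Its diagonal entries equal $2/\sqrt3-1<1/6$. By (F2), $\|P_t\circ D\|\le\|D\|/6$.

Next, $|H|\le\|D\|/(2\pi)$. By $1-\cos x\le x^2/2$ and (A.2), we have $\mathbb E|1-F(Z_t)|\le\|w\|_2^2\|\Sigma_t\|/24\le1/24$. Consequently
$$\Big|\mathbb E[F(Z_t)H(Z_t)]-\frac{v^TDv}{4\pi}\Big|\le\frac{\|D\|}{24\pi}+\frac{\|D\|}{48\pi}=\frac{\|D\|}{16\pi}.$$
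Integrating over $t$ proves (B.2).

**Step 4: conclusion.** Suppose that $\Gamma,\Sigma\in\mathcal C_\varepsilon$. By (3.2), (A.3) and $L\le k$, the left side of (B.2) is at most $88\sqrt{k/L}\,\eta(k)$. Since $L\le\lambda_1+\|D\|$, we obtain
$$\|D\|\le C\sqrt{(\lambda_1+\|D\|)k}\;\eta(k).$$
Solving for $\|D\|$ and maximizing over $J$ gives (4.1). □

### B.3 Proof of Lemma 4.3

*Proof.* Write $\eta=\eta(k)$, $B:=\sqrt{\lambda_1k}\,\eta+k\eta^2$ and $M:=n^{-1}\sum_iu_iu_i^T$. We first show that, with probability at least $1-\alpha/2$,
$$\|M-O/12\|_{(k)}\le CB.\tag{B.3}$$

Let $v$ be a $k$-sparse unit vector, and let $e_1,\dots,e_d$ be the coordinate vectors. Let $\mu_v$ give mass $|v_j|/\sqrt k$ to $\sqrt k\,\mathrm{sign}(v_j)e_j$ for each $j$, and the remaining mass to zero. Its mean is $v$. Let $\mu_0$ give mass $1/2$ to zero and mass $1/(4d)$ to each point $\pm\sqrt ke_j$. By Jensen's inequality,
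$$\mathrm{KL}(\mu_v,\mu_0)\le\log\sum_\xi\frac{\mu_v(\xi)^2}{\mu_0(\xi)}\le\log(2+4d/k).$$

Set $m:=\lceil k/\lambda_1\rceil\le2k/\lambda_1$. Let $V,V'$ be independent averages of $m$ independent draws from $\mu_v$. Let $u$ be a copy of $u_1$, independent of $V,V'$. For fixed $u$, each draw $\xi$ satisfies $|u^T\xi|\le\sqrt k/2$. Also, $u^Tv$ is a centered $\sqrt{\lambda_1/(2\pi)}$-Lipschitz function of a standard Gaussian vector. Hoeffding's lemma and (F5) give
$$\mathbb Ee^{tu^TV}\le\exp\Big(\frac{t^2k}{8m}+\frac{t^2\lambda_1}{4\pi}\Big)\le e^{t^2\lambda_1/4}.$$
Averaging over $t\sim N(0,1/\lambda_1)$ yields $\mathbb E\exp\{(u^TV)^2/(2\lambda_1)\}\le\sqrt2$.

Let $W:=(u^TV)(u^TV')/\lambda_1$. By $2|ab|\le a^2+b^2$ and the Cauchy–Schwarz inequality, $\mathbb Ee^{|W|/2}\le\sqrt2$. Taylor's theorem then gives $\log\mathbb Ee^{tW}\le t\mathbb EW+Ct^2$ for $|t|\le1/4$. Moreover, $\mathbb E(W\mid u)=(u^Tv)^2/\lambda_1$.

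Apply (F6) with $Q_0=\mu_0^{\otimes2m}$, $Q=\mu_v^{\otimes2m}$, $F=\pm tW$ and $\beta=\alpha/4$. Neither $F$ nor $Q_0$ depends on $v$. For a fixed $t\in(0,1/4]$, with probability at least $1-\alpha/2$, all $k$-sparse unit vectors $v$ therefore satisfy
$$|v^T(M-O/12)v|\le\lambda_1\Big(Ct+\frac{\ell}{nt}\Big),\qquad\ell:=2m\log\Big(2+\frac{4d}k\Big)+\log\frac4\alpha\le\frac{Ckn\eta^2}{\lambda_1}.$$
The choice $t=\min\{1/4,\sqrt{\ell/n}\}$ proves (B.3).

By (B.1), Lemma A.1 and (A.3), with probability at least $1-\alpha/2$ we have $|v^T(\widehat u_i-u_i)|\le2\sqrt k\,\eta$ for all $i$ and all such $v$. Let $\widehat M:=n^{-1}\sum_i\widehat u_i\widehat u_i^T$. On the two events,
$$|v^T(\widehat M-M)v|\le4\sqrt k\,\eta\sqrt{v^TMv}+4k\eta^2\le CB,$$
because $v^TMv\le C(\lambda_1+k\eta^2)$ by (A.2) and (B.3). Also, $\|\widehat O-12\widehat M\|_{(k)}=\|\widehat O\|_{(k)}/n^2\le k/n^2\le B$. Hence $\|\widehat O-O\|_{(k)}\le CB$.

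Finally, the sine series and (A.1) give $\|\widehat R-\Sigma\|_{(k)}\le\frac\pi3\cosh(\frac\pi6)\|\widehat O-O\|_{(k)}$. □

### B.4 Proofs of Theorems 4.4 and 4.5

The following lemma starts from the curvature inequality of Vu and Lei (2012).

**Lemma B.1.** Let $\Gamma$ be symmetric, and let $v\in\mathbb S^{d-1}$ satisfy $v^T\Gamma v\ge\theta_1^T\Gamma\theta_1$. Suppose that $\sigma_k(\theta_1)\le b\sqrt k$, and that either $\|v\|_1\le\|\theta_1\|_1$ or $\sigma_k(v)\le b\sqrt k$. Then
$$|\sin\angle(v,\theta_1)|\le\max\{b,\ 130\|\Gamma-\Sigma\|_{(2k)}/\Delta\}.$$

*Proof.* We may assume that $b\le1$ and $v^T\theta_1\ge0$. Put $h:=v-\theta_1$ and $D:=\Gamma-\Sigma$. Then $\|h\|_2^2/2\le\sin^2\angle(v,\theta_1)\le\|h\|_2^2\le2$, and
$$\Delta\sin^2\angle(v,\theta_1)\le\theta_1^T\Sigma\theta_1-v^T\Sigma v\le h^TD(2\theta_1+h).$$

Let $\nu(x):=\|x\|_2+\|x\|_1/\sqrt k$. Split $x$ into blocks of $k$ entries in decreasing order of magnitude. The Euclidean norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. The block norms thus sum to at most $\nu(x)$, and so $|x^TDx'|\le\|D\|_{(2k)}\nu(x)\nu(x')$.

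Let $S$ index the $k$ largest entries of $\theta_1$ in magnitude. If $\|v\|_1\le\|\theta_1\|_1$, then $\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma_k(\theta_1)$. In the other case, adding the indices of the $k$ largest entries of $v$ to $S$ gives $\|h\|_1\le\sqrt{2k}\|h\|_2+2b\sqrt k$. In both cases, $\nu(h)\le3\|h\|_2+2b$.

Since $\nu(\theta_1)\le2+b$, we have $\nu(2\theta_1+h)\le13$. Therefore
$$\Delta\|h\|_2^2\le26\|D\|_{(2k)}(3\|h\|_2+2b).$$
If $\|h\|_2>b$, this gives $\|h\|_2\le130\|D\|_{(2k)}/\Delta$. □

*Proof of Theorem 4.4.* Work on the event $\Sigma\in\mathcal C_\varepsilon$. Then $\|\widehat\theta_1\|_1\le\|\theta_1\|_1$, and $\widehat\theta_1$ is a leading eigenvector of some $\Gamma\in\mathcal C_\varepsilon$. Fix $k$. We may assume that $k\tau(k)^2\le1$, since otherwise the bound for this $k$ is trivial. Apply (4.1) at level $\min\{2k,d\}$. As $\eta$ is decreasing and $\Delta\le\lambda_1$,
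$$\frac{\|\Gamma-\Sigma\|_{(2k)}}{\Delta}\le C\Big(\sqrt k\,\tau(k)+\frac{\Delta}{\lambda_1}k\tau(k)^2\Big)\le C\sqrt k\,\tau(k).\tag{B.4}$$
Lemma B.1 with $b=\sigma_k(\theta_1)/\sqrt k$ proves (4.2). The second assertion is trivial if $\psi_\alpha=1$, and otherwise follows from Lemma 4.1(ii). □

*Proof of Theorem 4.5.* We may assume that $\psi_\alpha<1$. Let $k:=\lceil\kappa\rceil\ge\lambda_1$. By Lemma 4.3 at level $\min\{2k,d\}$, inequality (B.4) holds for $\Gamma=\widehat R$ with probability at least $1-\alpha$. Lemma 4.1(ii) allows us to apply Lemma B.1 with $v=\widetilde\theta_1$ and $b=\sqrt{\psi_\alpha}$. This proves the first claim.

The estimator does not depend on $\alpha$. By Lemma 4.1(iii), its loss exceeds $C(1+t)\psi_1$ with probability at most $e^{-t}$ for every $t\ge0$. Integration gives the second claim. □

### B.5 Proof of Theorem 4.7

As in Vu and Lei (2012), we perturb a fixed vector in sparse directions. The construction must also preserve the unit diagonal and both eigenvalues. Step 5 is a cellwise analogue of the two-point argument of Chen et al. (2018).

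*Proof.* **Step 1: parameters.** Take $\alpha=1$ and $s:=\max\{\kappa,100\lambda_1\}\le d$. The definition of $\kappa$ and the assumption on $R_q$ give
$$\psi_1\le s\tau(s)^2,\qquad s^{1-q/2}\psi_1^{q/2}\le R_q.\tag{B.5}$$
Let $\delta^2:=c_0\psi_1$, where $c_0\le1/4$ is a small absolute constant. Set
$$\gamma:=\frac{\lambda_1}{\lambda_2},\quad g:=\gamma-1,\quad b:=\lceil2\lambda_2\rceil,\quad p:=\Big\lfloor\frac db\Big\rfloor,\quad m_0:=\lceil2\gamma\rceil,\quad m:=\Big\lfloor\frac s{8b}\Big\rfloor .$$
We have $b\le3\lambda_2$, $m_0\le3\gamma$, $s/(8b)>4\gamma$ and $p\ge8m$. Hence
$$bm_0\le9\lambda_1,\qquad m\ge\max\Big\{4,\,m_0,\,\frac{s}{48\lambda_2}\Big\},\qquad\frac{p-m_0}{m}\ge\max\Big\{7,\frac{ed}{s}\Big\}.\tag{B.6}$$
Also, $g\min\{g,1\}\le2g^2/\gamma=2\Delta^2/(\lambda_1\lambda_2)$. With (B.5) and (B.6), this yields
$$g\min\{g,1\}\,\delta^2\le96c_0\,m\,\eta(s)^2.\tag{B.7}$$

**Step 2: the matrices.** Let $A:=\{1,\dots,m_0\}$. For $\omega\in\{0,\pm1\}^{p-m_0}$ with $m$ nonzero entries, define the unit vector
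$$v:=\big(\sqrt{(1-\delta^2)/m_0}\;\mathbf 1_{m_0},\ \delta\omega/\sqrt m\big)\in\mathbb R^p.$$
Put
$$\beta_j:=\frac{\sqrt g\,v_j}{\sqrt{1-v_j^2}},\qquad w_j:=v_j\sqrt{1-v_j^2},\qquad\Gamma_\omega:=\beta\beta^T+\mathrm{diag}(1-\beta_j^2).$$
Since $v_j^2\le1/(2\gamma)$, we have $\beta_j^2\le\min\{1/2,\,2gv_j^2\}$. Thus $\Gamma_\omega\succeq I/2$ is a correlation matrix. It is the covariance matrix of the vector $G$ with
$$G_j=\beta_j\xi+\sqrt{1-\beta_j^2}\;\zeta_j,$$
where $\xi,\zeta_1,\dots,\zeta_p$ are independent standard Gaussians.

We have $\beta^Tw=\sqrt g$, and direct substitution gives $\Gamma_\omega w=\gamma w$. By rank-one interlacing, the second eigenvalue of $\Gamma_\omega$ is at most 1. It equals 1 because some $\beta_j$ vanishes.

Let $\Pi:=\mathbf 1_b\mathbf 1_b^T/b$ and $\mu:=(b-\lambda_2)/(b-1)\in(0,1]$. Define
$$\Sigma_\omega:=\mathrm{diag}\big(\lambda_2\Gamma_\omega\otimes\Pi+\mu I_p\otimes(I_b-\Pi),\ I_{d-pb}\big).$$
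This matrix is positive definite. It has unit diagonal because $\lambda_2/b+\mu(1-1/b)=1$. Its two largest eigenvalues are $\lambda_1$ and $\lambda_2$, and its leading eigenvector is $\theta_\omega:=w\otimes\mathbf 1_b/(\sqrt b\,\|w\|_2)$.

A vector with law $N_d(0,\Sigma_\omega)$ can be written as
$$\big(\sqrt{\lambda_2/b}\;G\otimes\mathbf 1_b,\ 0\big)+E,\tag{B.8}$$
where $E$ is independent of $G$ and its law does not depend on $\omega$.

**Step 3: sparsity and separation.** We have $v_j^2/2\le w_j^2\le v_j^2$. So the part of $w/\|w\|_2$ outside $A$ equals $\bar\delta\omega/\sqrt m$, where $\bar\delta^2\in[\delta^2/2,2\delta^2]$. Neither $\bar\delta$ nor the part on $A$ depends on $\omega$. Hölder's inequality, (B.5) and (B.6) give
$$\sum_j|\theta_{\omega j}|^q\le(9\lambda_1)^{1-q/2}+(s/8)^{1-q/2}\psi_1^{q/2}\le(0.3+8^{-1/2})R_q\le R_q.$$
Hence $N_d(0,\Sigma_\omega)$ belongs to the model.

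Moreover, $\theta_\omega^T\theta_{\omega'}=1-\bar\delta^2\|\omega-\omega'\|_2^2/(2m)\ge0$. Thus $\|\omega-\omega'\|_2^2\ge m/2$ implies $\sin^2\angle(\theta_\omega,\theta_{\omega'})\ge\delta^2/8$. Since $|\sin\angle|$ is a metric on lines, an estimator with loss below $\delta^2/32$ identifies $\omega$ within any family so separated. It remains to find such a family on which every test has maximal error probability at least $1/4$.

**Step 4: the case $\varepsilon^2\le\log(ed/s)/n$.** We use clean samples. For $B,B'\succeq I/2$, the sum of the two Kullback–Leibler divergences between $N(0,B)$ and $N(0,B')$ is
$$\tfrac12\mathrm{Tr}\{B^{-1}(B-B')B'^{-1}(B-B')\}\le2\|B-B'\|_F^2.\tag{B.9}$$
Let $K$ be the divergence between $N(0,\Gamma_\omega)$ and $N(0,\Gamma_{\omega'})$, whose loadings are $\beta$ and $\beta'$. Since $\|\beta\|_2^2,\|\beta'\|_2^2\le2g$, inequality (B.9) gives
$$K\le2\|\beta\beta^T-\beta'\beta'^T\|_F^2\le16g\|\beta-\beta'\|_2^2.$$
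Alternatively, conditioning on $\xi$ and applying (B.9) to each coordinate gives
$$K\le\sum_j\big\{(\beta_j-\beta_j')^2+2(\beta_j^2-\beta_j'^2)^2\big\}\le5\|\beta-\beta'\|_2^2.$$
Now $\|\beta-\beta'\|_2^2\le8g\delta^2$. By (B.7), $nK\le Cc_0m\log(ed/s)$. By (B.8), the same bound holds for the divergence between the two full samples.

Take $\Omega$ from (F7) with $N=p-m_0$. By (B.6), $\log|\Omega|\ge\max\{2\log2,\ 0.233\,m\log(ed/s)\}$. For small $c_0$, all divergences are at most $\frac14\log|\Omega|$. Fano's inequality gives error probability at least $1-\frac14-\log2/\log|\Omega|\ge\frac14$.

**Step 5: the case $\varepsilon^2>\log(ed/s)/n$.** We compare a fixed $\omega$ with $-\omega$. Let $\xi_0:=\mathbb E(\xi\mid G_A)$ and $\xi_1:=\xi-\xi_0$. Then $\xi_1$ is a centered Gaussian independent of $G_A$, and
$$\mathbb E\xi_0^2=\beta_A^T((\Gamma_\omega)_{AA})^{-1}\beta_A\le\min\{1,4g\}.$$
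Given $(G_A,\xi_1)$, the variables $G_j$ with $j\notin A$ are independent, with laws $N(\beta_j(\xi_1+\xi_0),1-\beta_j^2)$.

Put $G'_A:=G_A$. Given $(G_A,\xi_1)$, and independently over $j\notin A$, couple $G_j$ maximally with a variable $G_j'\sim N(\beta_j(\xi_1-\xi_0),1-\beta_j^2)$. Since $(G_A,\xi_1)$ and $(G_A,-\xi_1)$ have the same law, $G'\sim N(0,\Gamma_{-\omega})$.

The conditional total variation distance in coordinate $j$ is at most $2|\beta_j\xi_0|$, and $\beta_j^2\le2g\delta^2/m$ outside $A$. By (B.7),
$$\mathbb P(G_j\ne G_j')^2\le\frac{32\,g\min\{g,1\}\,\delta^2}{m}\le Cc_0\varepsilon^2.$$
Choose $c_0$ so that $\mathbb P(G_j\ne G'_j)\le e^{-4}\varepsilon$. Using the same $E$ in (B.8) couples $N_d(0,\Sigma_\omega)$ and $N_d(0,\Sigma_{-\omega})$ with this bound in every coordinate. Take $n$ independent copies of the coupling. A clean sample from $N_d(0,\Sigma_{-\omega})$ is then a type (b) contamination of a sample from $N_d(0,\Sigma_\omega)$. Every test therefore has maximal error probability at least $1/2$.

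For type (a), the case assumption and $n\ge\log^2(ed)$ give $n\varepsilon\ge\log(ed)$. By the binomial Chernoff bound, the two samples differ in more than $n\varepsilon$ cells of some column with probability at most $de^{-3n\varepsilon}\le e^{-3}$. The adversary substitutes the second sample for the first unless this happens. The maximal error probability is then at least $(1-e^{-3})/2>1/4$. □

### B.6 Proofs of Propositions 4.9 and 4.10

*Proof of Proposition 4.9.* Choose a set $T$ of $R_0$ coordinates outside the support of $\theta_1$. In each column of $T$, replace the first $n\varepsilon$ entries by values larger than all the others. These cells have $\widehat u_{ij}\ge1/4$. Testing with $\mathbf 1_T/\sqrt{R_0}$ gives $M:=\|\widehat O_{TT}\|\ge3\varepsilon R_0/4$.

The other columns are clean. By (A.2) and Lemma 4.3 for the clean sample with $k=R_0$, with probability at least $1-\alpha$ we have $\|\widehat O_{T^cT^c}\|_{(R_0)}\le C_1\lambda_1$ for an absolute constant $C_1$. This is at most $M/100$ when the constant in the proposition is large. Since $\widehat O\succeq0$, every $R_0$-sparse unit vector $v$ then satisfies
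$$v^T\widehat Ov\le(\|v_T\|_2+0.1)^2M.$$
By (A.1),
$$\|\widehat R-\tfrac\pi3\widehat O\|_{(R_0)}\le\big(2\sinh\tfrac\pi6-\tfrac\pi3\big)\,1.21M\le0.06M.$$
Comparing $\widetilde\theta_1$ with the leading eigenvector of $\widehat O_{TT}$ in (3.1) gives $\frac\pi3(\|(\widetilde\theta_1)_T\|_2+0.1)^2\ge\frac\pi3-0.12$. Hence $\sin^2\angle(\widetilde\theta_1,\theta_1)\ge\|(\widetilde\theta_1)_T\|_2^2\ge1/2$. □

*Proof of Proposition 4.10.* (i) The sets $\mathcal C_t$ are compact and increasing, and $\mathcal C_t=\bigcap_{t'>t}\mathcal C_{t'}$. The set $\mathcal C_1$ contains all correlation matrices. So $\widehat\varepsilon$ is well defined. When $\Sigma\in\mathcal C_\varepsilon$, we have $\mathcal C_{\widehat\varepsilon}\subset\mathcal C_\varepsilon$. The chosen matrix then satisfies (4.1), and the first part of the proof of Theorem 4.5 applies.

(ii) For large $n$, let $s:=\lceil\sqrt n\rceil$ and $d:=s+2$. Let $B$ be the $2\times2$ correlation matrix with off-diagonal entry $1/2$. Define
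$$\Sigma:=\mathrm{diag}(B,I_s),\qquad\Sigma':=\mathrm{diag}\big(B,\ (1-2/s)I_s+(2/s)\mathbf 1_s\mathbf 1_s^T\big).$$
Their parameters $(R_0,\lambda_1,\lambda_2)$ are $(2,3/2,1)$ and $(s,3-2/s,3/2)$, and their leading eigenvectors have disjoint supports.

Under $\Sigma'$, the last $s$ coordinates are independent $N(\sqrt{2/s}\,\xi,1-2/s)$ variables given a standard Gaussian factor $\xi$. Given $\xi$, couple each of them maximally and independently with an $N(0,1)$ variable. By Pinsker's inequality and (B.9), each coordinate changes with probability at most $C/\sqrt s$.

A clean sample from $N_d(0,\Sigma')$ is therefore a type (b) contamination of a sample from $N_d(0,\Sigma)$, with $\varepsilon=C/\sqrt s$. For the clean problem $\psi_1=O(s/n)$, and for the contaminated problem $\psi_1=O(1/s)$. Both tend to zero. □
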